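# A Worst-Case Trade-off Between Population and Empirical Stationarity in Nonconvex-Concave Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonconvex-concave (NC-C) stochastic minimax problems are often obtained by adding an optimization error to a generalization error, both measured by Moreau envelope gradients. We prove a limit on this approach that holds for every algorithm. The setting is that of smooth Lipschitz losses, each concave in the dual variable, on bounded domains of unrestricted dimension. For $\epsilon\le a\le 1/\mathrm{polylog}(1/\epsilon)$, finding a point that is $\epsilon$-stationary for the population problem and $a$-stationary for the empirical problem takes $\tilde\Omega(\epsilon^{-4}a^{-2})$ samples in the worst case. Hence the two errors sum to $\tilde\Omega(n^{-1/6})$ in the worst case, although population error $\mathcal O(n^{-1/5})$ is attainable. When the initial primal gap is at most $n^{-1/4}$, the trade-off is tight up to logarithms. On that class the optimal population error is $\Theta(n^{-1/4})$, and every algorithm attaining it has generalization error at least $1/\mathrm{polylog}(n)$ on some instance.

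## 1 Introduction

We study the population minimax problem and its empirical version,

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y)\triangleq\mathbb E_{\xi\sim\mathcal D}f(x,y;\xi),\qquad \min_{x\in\mathcal X}\max_{y\in\mathcal Y}F_S(x,y)\triangleq\frac1n\sum_{i=1}^nf(x,y;\xi_i).$$

Here $S=(\xi_1,\dots,\xi_n)$ is an i.i.d. sample, and $f$ is smooth, concave in $y$ and possibly nonconvex in $x$. Let $\Phi=\max_yF$ and $\Phi_S=\max_yF_S$ be the primal functions, with Moreau envelopes $\Phi^\lambda$ and $\Phi_S^\lambda$. Zhang, Hu, Zhang and He (2024) analyze the output $\hat x$ of an algorithm through the decomposition

$$\underbrace{\|\nabla\Phi^\lambda(\hat x)\|}_{\mathrm{Pop}}\le\underbrace{\|\nabla\Phi_S^\lambda(\hat x)\|}_{\mathrm{Opt}}+\underbrace{\|\nabla\Phi^\lambda(\hat x)-\nabla\Phi_S^\lambda(\hat x)\|}_{\mathrm{Gen}}.\tag{1}$$

They prove three bounds on $\mathbb E\,\mathrm{Gen}$:

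- $\tilde{\mathcal O}((d/n)^{1/4})$ for all algorithms, where $d$ is the primal dimension;
- $\mathcal O(\delta^{1/6}+n^{-1/8})$ for $\delta$-argument-stable algorithms;
- $\mathcal O((T/n)^{1/12}+n^{-1/8})$ for sampling-determined algorithms with $T$ steps.

They ask whether the dependence on $n$ can be improved. A dimension-free improvement could come from a sharper analysis, a different stability notion or a better algorithm. One question covers all three:

> *How small can the right-hand side of (1) be made, by any algorithm, when the dimension is unrestricted?*

We show that it stays polynomially above the best attainable left-hand side. Once the population error falls polynomially below $n^{-1/6}$, further accuracy forces both Opt and Gen to grow.

### 1.1 Contributions

- **A lower bound for all algorithms.** Up to logarithms, population accuracy $\epsilon$ together with empirical accuracy $a\ge\epsilon$ requires $\epsilon^{-4}a^{-2}$ samples (Theorem 1). The algorithm knows $f$ and has unlimited computation. This is our main result.
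- **Matching upper bounds for small initial gap.** Sampling-determined algorithms satisfy $\mathbb E\,\mathrm{Gen}=\mathcal O(\sqrt{T/n}+n^{-1/4})$ (Theorem 2). Combined with a variance-reduced benchmark, this matches Theorem 1 up to logarithms when the initial gap is at most $n^{-1/4}$. It also shows that the exponent $1/12$ above can be raised to $1/2$ and no further.

| Initial gap | Best Pop | Best Opt + Gen | Gen of any algorithm with the Pop rate shown |
|---|---|---|---|
| at most $n^{-1/4}$ | $\Theta(n^{-1/4})$ | $\tilde\Theta(n^{-1/6})$ | $\tilde\Theta(1)$ |
| unrestricted | $\mathcal O(n^{-1/5})$ | $\tilde\Omega(n^{-1/6})$ and $\mathcal O(n^{-1/7})$ | $\tilde\Omega(n^{-1/10})$ |

*Table 1: Worst-case expected errors under Assumption 1, over all finite dimensions.*

### 1.2 Literature Review

**Generalization in Minimax Optimization.** Farnia and Ozdaglar (2021) and Ozdaglar et al. (2022) bound function-value gaps through stability. For stationarity, Lei (2023) treats minimization and introduces sampling-determined algorithms, Zhang et al. (2024) treat minimax problems, and Zhu et al. (2024) sharpen the strongly concave case. These stationarity results are upper bounds.

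**Oracle Lower Bounds.** Wu et al. (2026) and Song and Xu (2026) prove $\Omega(\epsilon^{-6})$ bounds for zero-respecting stochastic first-order methods on NC-C problems. They concern Pop alone, and their oracles need not come from concave losses. They neither imply nor contradict our results. We use the statistical model of Foster et al. (2019), in which each sampled loss is fully known.

**Underfitting and Fingerprinting.** Koren et al. (2022) show that one-pass SGD can learn a convex problem optimally while having a constant generalization gap. That is a statement about one algorithm, whereas ours covers all algorithms.

The closest results of the latter kind are in adaptive data analysis. Nissim et al. (2018) and Lyu and Talwar (2024) prove lower bounds for mechanisms that must be accurate on both the sample and the population. There an analyst chooses queries after seeing earlier answers. Here the loss is fixed in advance and the algorithm may return any stationary point.

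Our Lemma 5 uses fingerprinting (Bun et al., 2014) with the Beta prior of Steinke and Ullman (2017). Attias et al. (2024) showed that accurate convex learners reveal many of their samples.

**Landscapes with Prescribed Stationary Points.** Embedding a long path in a continuous problem goes back to Hirsch et al. (1989). Our use of a valley and a ridge with opposite orientations is inspired by Fearnley et al. (2021).

## 2 Problem Setting

**Notations.** Vector norms are Euclidean, and derivatives carry operator norms. The letters $c,C$ denote positive absolute constants. A tilde hides polylogarithmic factors.

**Assumption 1 (Main Settings).** The sets $\mathcal X$ and $\mathcal Y$ are compact convex subsets of unit balls, of any finite dimensions. For every $\xi$:

- $f(\cdot,\cdot;\xi)$ is continuously differentiable, concave in $y$, and has gradient norm at most $1$;
- each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\|x-x'\|+\|y-y'\|$ between $(x,y)$ and $(x',y')$.

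This is the NC-C assumption of Zhang et al. (2024) with all constants equal to one. Let $\mathcal P_\Delta$ be the class of such instances with a given point $x_0\in\mathcal X$ satisfying $\Phi(x_0)-\min\Phi\le\Delta$. Every instance belongs to $\mathcal P_2$.

**Performance Measurement.** The function $\Phi$ is $1$-weakly convex, and we take $\lambda=1/2$ in (1). Thus

$$\nabla\Phi^{\lambda}(x)=2(x-\mathrm{prox}(x)),\qquad \mathrm{prox}(x)=\operatorname*{argmin}_{z\in\mathcal X}\{\Phi(z)+\|z-x\|^2\},$$

and likewise for $\Phi_S$ (Davis and Drusvyatskiy, 2019). An *algorithm* is any randomized measurable map from $S$ to $\hat x\in\mathcal X$. It may depend on everything except $\mathcal D$.

## 3 Lower Bounds on Optimization and Generalization Errors

**Theorem 1 (Lower Bound, NC-C).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le a\le1$, let $n\le\epsilon^{-4}a^{-2}$, and put $\Lambda=C\log^C(3/\epsilon)$. For every algorithm there is an instance in $\mathcal P_{\epsilon a}$ on which*

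$$\mathbb P\big(\mathrm{Pop}\ge\epsilon/\Lambda\ \text{ or }\ \mathrm{Opt}\ge a/\Lambda\big)\ge1/2.$$

The proof is in Appendix B. Since $\mathrm{Opt}+\mathrm{Gen}\ge\max\{\mathrm{Pop},\mathrm{Opt}\}$, the choice $\epsilon=a=n^{-1/6}$ gives the following.

**Corollary 1 (Limit of the Decomposition).** *Every algorithm has $\mathbb E[\mathrm{Opt}+\mathrm{Gen}]=\tilde\Omega(n^{-1/6})$ on some instance in $\mathcal P_{n^{-1/3}}$.*

The hard instances depend on $n$, and their dimension is exponential in a power of $1/\epsilon$. Some growth is necessary. Applying the uniform convergence bound to an empirical minimizer shows that Corollary 1 needs $d=\tilde\Omega(n^{1/3})$.

**Proof Sketch.** Each sample contains a noisy copy of a hidden vector $\theta$. Estimating $\theta$ takes about $m\approx\epsilon^{-4}$ samples.

**Step 1.** We build an objective that depends periodically on a clock. As the clock advances, it rewards new estimates of $\theta$ and packs them into a vector of length about $a$. This vector encodes the estimates at very high resolution. The clock can stop only when the stored estimates correlate with $\theta$.

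**Step 2.** To obtain a convex domain, we unroll the clock along a long curve in a ball. This creates unwanted stationary points only at the end of the curve. Each sample shows a random half of the curve's pieces, and $n$ samples do not locate the end.

**Step 3.** By fingerprinting, an estimate that correlates with $\theta$ distinguishes about $m$ training samples from fresh ones.

**Step 4.** A concave dual penalty detects these samples. It changes the empirical primal function by about $m/n\approx a^2$ over distance $a$, and so changes its gradient by about $a$. The high resolution from Step 1 keeps this test smooth. ∎

## 4 Upper Bounds and the Resulting Trade-off

### 4.1 Generalization of Sampling-determined Algorithms

We say an algorithm *reads $T$ samples* if it chooses at most $T$ indices independently of the data, and its output depends on $S$ only through those samples. Using a subsample to control the generalization gap is an idea of Shalev-Shwartz et al. (2010).

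**Theorem 2 (Sampling-determined Algorithms, NC-C).** *Under Assumption 1, an algorithm that reads $T$ samples satisfies $\mathbb E\,\mathrm{Gen}\le5\sqrt{T/n}+4n^{-1/4}$.*

We also need a benchmark for Pop. It combines proximal point steps with the recursive gradient estimator of Nguyen et al. (2017) and Fang et al. (2018). We count only samples.

**Proposition 3 (Population Benchmark).** *For $\epsilon\in(0,1]$ and $\Delta>0$, some algorithm reads $\mathcal O(\epsilon^{-4}+\Delta\epsilon^{-5})$ samples and has $\mathbb E\,\mathrm{Pop}\le\epsilon$ on $\mathcal P_\Delta$.*

Both proofs are in Appendix C.

### 4.2 Comparing Population and Empirical Stationarity

**Corollary 2 (Trade-off).** *Fix $\alpha\in(1/6,1/4]$ and let $n\to\infty$.*

1. *Any algorithm with $\mathbb E\,\mathrm{Pop}=\tilde{\mathcal O}(n^{-\alpha})$ on $\mathcal P_{n^{-1/4}}$ has both $\mathbb E\,\mathrm{Opt}$ and $\mathbb E\,\mathrm{Gen}$ of order $\tilde\Omega(n^{2\alpha-1/2})$ on some instance of this class.*
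2. *On the same class, some algorithm reads $\mathcal O(n^{4\alpha})$ samples and has $\mathbb E\,\mathrm{Pop}=\mathcal O(n^{-\alpha})$ and $\mathbb E[\mathrm{Opt}+\mathrm{Gen}]=\mathcal O(n^{2\alpha-1/2})$. This also holds for $\alpha=1/6$.*

Appendix D proves this and the remaining entries of Table 1. At $\alpha=1/4$, the algorithm in part 2 is rate-optimal for the population problem. Yet even exact knowledge of its Opt and Gen would not certify any polynomial rate through (1).

## 5 Conclusion and Future Directions

In unrestricted dimension, decomposition (1) loses a polynomial factor in the worst case, whatever the algorithm. We determined the loss up to logarithms for initial gap at most $n^{-1/4}$. Without that restriction our bounds do not match: the best exponent of Opt + Gen lies between $1/7$ and $1/6$. It also remains open whether polynomial dimension suffices for Theorem 1, and what the trade-off is under strong concavity with a fixed condition number.

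## Appendix A. Additional Definitions and Tools

A point $x$ of a convex domain is *$\iota$-stationary* for a differentiable function $\Psi$ if $\langle\nabla\Psi(x),x'-x\rangle\ge-\iota\|x'-x\|$ for all $x'$ in the domain. On a product domain this implies the same property for each block.

Fix a $C^\infty$ function $\phi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and increases strictly in between. Since $\phi\ge0$ and $\phi''$ is bounded, $(\phi')^2\le C\phi$. Put $\bar\phi(u)=1-\phi(2u-1)$, which is $1$ for $u\le1/2$ and $0$ for $u\ge1$.

Given $\epsilon,a,n$ as in Theorem 1, choose $q=2^J\in[a/\epsilon,2a/\epsilon)$ and set

$$D=\lceil(C_0/\epsilon)^{100}\rceil,\qquad\eta=D^{-1/4},\qquad K=\lceil10\log_2D\rceil,\qquad\bar K=K+J\le2K.$$

The notation $O_*(\cdot)$ hides a factor $CK^C$, with $C$ independent of $C_0$. The absolute constant $C_0$ is chosen last. Since $\eta\le(\epsilon/C_0)^{25}$, it can be chosen so that

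$$O_*(\epsilon^{-20})\,\eta\le1\tag{2}$$

in each of the finitely many places where we use this. Note that $n\le\epsilon^{-6}$ and $q\le2/\epsilon$.

**Lemma 1 (Encoding).** *For every Euclidean space $E$ there are a Euclidean space $E'$ and smooth maps $\mathrm{Enc}:E\to E'$, $\mathrm{Dec}:E'\to E$ and $\chi:E'\to[0,1]$ such that:*

1. *$\|\mathrm{Enc}(x)\|=1$ for all $x$, and $\chi(0)=0$;*
2. *$\mathrm{Dec}(\mathrm{Enc}(x))=x$ and $\chi(\mathrm{Enc}(x))=1$ whenever $\|x\|^2\le2$;*
3. *on the support of $\chi$, $\|\mathrm{Dec}\|\le2$, $\|\nabla\mathrm{Dec}\|\le1/2$ and $\|\nabla^2\mathrm{Dec}\|\le C$;*
4. *the first two derivatives of $\mathrm{Enc}$ and $\chi$ are bounded by $C$.*

*Proof.* Give symmetric matrices the Frobenius norm. The map $g(w)=(\frac35w,\frac45ww^\top)$ sends unit vectors to unit vectors. On them it has the left inverse $h(b,M)=Mb/\|Mb\|$, and

$$\nabla h(g(w))[\dot b,\dot M]=\tfrac54(I-ww^\top)\dot Mw.$$

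Symmetry of $\dot M$ gives $\|(I-ww^\top)\dot Mw\|\le\|\dot M\|_F/\sqrt2$. Hence $\|\nabla h(g(w))\|<0.89$.

The lift $x\mapsto(x,1)/\sqrt{1+\|x\|^2}$ has the left inverse $(b,b_0)\mapsto b/b_0$. At the lift of any $x$ with $\|x\|\le2$, this inverse has derivative of norm at most $5$.

Let $\mathrm{Enc}$ be the lift followed by $30$ maps of type $g$, and let $\mathrm{Dec}$ compose their left inverses. In decoding $\mathrm{Enc}(x)$ with $\|x\|\le2$, all denominators exceed $0.44$. Modify them smoothly below $0.4$ so that they stay above $0.1$. Then $\mathrm{Dec}$ is globally smooth, and its first two derivatives are bounded by $C$ on the ball of radius $2$.

For $\|x\|\le2$ we have $\|\nabla\mathrm{Dec}(\mathrm{Enc}(x))\|\le5(0.89)^{30}<1/4$. So $\|\nabla\mathrm{Dec}\|\le1/2$ within an absolute distance $r\le1/2$ of these points. Take

$$\chi(w)=\bar\phi\big(\|w-\mathrm{Enc}(\mathrm{Dec}(w))\|^2/r^2\big)\,\bar\phi\big(\|\mathrm{Dec}(w)\|^2/4\big).\qquad∎$$

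**Iterated encoding.** Let $k_j=1$ for $1\le j\le K$ and $k_j=2$ for $K<j\le\bar K$. Put $q_0=1$, $q_j=k_1\cdots k_j$ and $r_j=q_j/q$. Let $E_0=\mathbb R^D$, and obtain $E_j$ by applying Lemma 1 to $E_{j-1}^{k_j}$. Writing $\mathrm{Dec}_l$ for the components of $\mathrm{Dec}$, define $u_j:E_j\to\mathbb R^D$ by

$$u_0(w)=w,\qquad u_j(w)=\frac{\chi(w)}{k_j}\sum_{l\le k_j}u_{j-1}(\mathrm{Dec}_l(w)).$$

For $w_1,\dots,w_{k_j}$ in the unit ball,

$$u_j(\mathrm{Enc}(w_1,\dots,w_{k_j}))=\frac1{k_j}\sum_lu_{j-1}(w_l).\tag{3}$$

For $j\ge1$, unfolding the recursion gives $u_j=q_j^{-1}\sum_{l\le q_j}\chi_lv_l$. Each $v_l$ is a composition of $j$ decoder components, and $\chi_l$ is the product of the $j$ cutoffs met along the way. By the chain rule, the first two derivatives of $\chi_l$ are $O_*(1)$, and

$$\|v_l\|\le2,\qquad\|\nabla v_l\|\le2^{-j},\qquad\|\nabla^2v_l\|\le C2^{-j}\quad\text{on the support of }\chi_l.\tag{4}$$

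## Appendix B. Proof of Theorem 1

### B.1 A periodic objective

For $0\le j\le\bar K$ and $l\in\{1,2\}$, let the *register* $w_{j,l}$ range over the unit ball of $E_j$. The optimization variable is $\mathbf w=(r_jw_{j,l})_{j,l}$, so a term $r_jc(w_{j,l})$ has gradient $\nabla c$. Write $w_\star=w_{\bar K,1}$ and $u=u_{\bar K}$, and note that $r_{\bar K}=1$.

Given *costs* $c_j:E_j\to\mathbb R$, we build a function of time and $\mathbf w$. It starts at zero and changes in consecutive phases. In a phase of length $r$ starting at $t_0$, we abbreviate $\phi((t-t_0)/r)$ to $\phi$.

The routine $\mathrm{Fill}(j,l)$ has the net effect of adding the term $r_jc_j(w)$, where $w=w_{j,l}$. For $j=0$ it is one phase of length $r_0$, with the term $r_0\phi\,c_0(w)$.

For $j\ge1$ it first runs $\mathrm{Fill}(j-1,l')$ for $l'=1,\dots,k_j$. These calls add $r_j\bar c$, where $\bar c$ is the average of the values $c_{j-1}(w_{j-1,l'})$. Put $w^\circ=\mathrm{Enc}(w_{j-1,1},\dots,w_{j-1,k_j})$ and $e=\|w-w^\circ\|^2$. Three phases of length $r_j$ then replace $r_j\bar c$ by $r_j$ times

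$$\text{(i) }\ \bar c+\phi A_1e,\qquad\text{(ii) }\ (1-\phi)\bar c+\phi\,c_j(w)+A_1e,\qquad\text{(iii) }\ c_j(w)+(1-\phi)A_1e.$$

The weight $A_1$ is chosen in Lemma 2. During each phase, all other terms are constant in time and do not involve the register $w$ being filled.

Run $\mathrm{Fill}(\bar K,1)$, followed by a last phase of length one with value $(1-\phi)c_{\bar K}(w_\star)+\phi/2$. Level $j$ is called $1/r_j$ times, so the total length is $L_0=3\bar K+2$. Subtract $\delta t$, where $\delta=1/(2L_0)$. The result vanishes at both ends and extends to a smooth $L_0$-periodic function. Rescale time to period one and call the result $P_t(\mathbf w)$.

Only $O(K)$ terms are present at any time, and $r_j\ge1/q$. So if $A_1$ and the $C^2$ norms of the costs are $O_*(1)$, then

$$\|P\|_{C^1}=O_*(1),\qquad\|P\|_{C^2}=O_*(q).\tag{5}$$

Changing the costs by $\varepsilon$ in $C^1$ changes $P$ by $O_*(\varepsilon)$ in $C^1$.

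For $\theta\in\mathbb R^D$, let $P^\theta$ be the function built from the *ideal costs* $c_j=\frac12-\langle u_j,\theta\rangle$.

**Lemma 2 (Where the Clock Can Stop).** *There are $A_1=O_*(1)$ and $\beta\in(0,1)$ with $1/\beta=O_*(1)$ such that the following holds whenever $0.9\le\|\theta\|\le1.1$. If $\partial_tP_t^\theta(\mathbf w)>-1/4$ and $\mathbf w$ is $\beta$-stationary for $P_t^\theta$, then $\langle u(w_\star),\theta\rangle\ge\beta$.*

*Proof.* Let $1\le L_1=O_*(1)$ bound the Lipschitz constants of the ideal costs. In the original time scale, the hypothesis says that the changing term has time derivative greater than $\delta/2$. We go through the phases.

- *Level 0.* Here $\phi'c_0(w)>\delta/2$, so $\phi\ge c\delta^2$ and $\langle w,\theta\rangle<1/2$. Moving $w$ toward $\theta/\|\theta\|$ decreases $P_t^\theta$ at rate at least $c\delta^2$.
- *Phase (i).* Here $\phi'A_1e>\delta/2$ and $e\le4$. Moving $w$ toward $w^\circ$ decreases $P_t^\theta$ at rate $2\phi A_1\sqrt e\ge c\delta^2/A_1$.
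- *Phase (ii).* By (3), $\bar c=c_j(w^\circ)$, so $\phi'L_1\sqrt e>\delta/2$. The same move decreases $P_t^\theta$ at rate at least $2A_1\sqrt e-L_1$. This is at least $1$ for $A_1=CL_1^2/\delta$.
- *Phase (iii).* The derivative is nonpositive, so this case cannot occur.

Choose $\beta$ smaller than these rates. Only the last phase remains, and there $\phi'\langle u(w_\star),\theta\rangle>\delta/2$. The claim follows once $\beta\le c\delta$. ∎

### B.2 Unrolling the clock in a convex domain

A *route* is an ordering $(i_1,\dots,i_N)$ of $\{1,\dots,N\}$ with $i_1=1$. Its *edges* are the pairs $(i_k,i_{k+1})$. Write $z=(z_0,z_\circ,z_1,\dots,z_N)\in\mathbb R\times\mathbb R^2\times\mathbb R^N$, and let $Z=\{z:z_0\ge0,\ \|z\|\le4\}$. With $\mathbf e_i$ the standard basis of $\mathbb R^N$, define for $t\in[-1,N+\frac14]$

$$\Theta(t)=\mathbf e_1+\sum_{k=1}^{N-1}\phi\big(2(t-k)-\tfrac12\big)(\mathbf e_{i_{k+1}}-\mathbf e_{i_k}),$$

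$$\gamma(t)=(1-\phi(4t-2))\,(4t,0,0)+\phi(4t-2)\,\big(3,(\cos2\pi t,\sin2\pi t),\Theta(t)\big).$$

The curve is straight for $t\le1/2$, and $\gamma(0)=0$. Its first coordinate has positive derivative for $t<3/4$, is at least $2$ for $t\ge1/2$, and equals $3$ for $t\ge3/4$. Also $\|\gamma(t)\|\le\sqrt{11}$ for $t\ge0$.

For $t\ge3/4$, the circular coordinates determine $t$ modulo one, and $\Theta(t)$ then determines $t$. So $\gamma$ is regular and injective. Its pieces repeat up to permutations of coordinates, and $\Theta(t),\Theta(t')$ have disjoint supports if $|t-t'|\ge3$. Compactness therefore gives, uniformly in $N$ and the route,

$$\|\gamma(t)-\gamma(t')\|\ge c\min\{1,|t-t'|\},\qquad\|\gamma'\|,\|\gamma''\|,\|\gamma'''\|\le C.$$

Let $\rho(z)$ be the distance to the curve, and fix a small absolute $\rho_0\le1/2$. If $\rho(z)<\rho_0$, the parameters $t$ with $\|z-\gamma(t)\|<\rho_0$ lie in a short interval on which $\|z-\gamma(t)\|^2$ is strictly convex. So the nearest point $\gamma(t(z))$ is unique. Away from the endpoints, $t(z)$ is the only such parameter with $z-\gamma(t)\perp\gamma'(t)$, and

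$$\nabla\rho^2=2(z-\gamma),\qquad\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle z-\gamma,\gamma''\rangle}.$$

In particular $\langle\nabla t,\gamma'\rangle\ge1/2$, and the first two derivatives of $\rho^2$ and $t$ are bounded by $C$.

Let $\omega(z)$ be a smooth nondecreasing function of $\rho^2$ that equals $32\rho^2/\rho_0^2$ for $\rho\le\rho_0/2$ and equals $9$ for $\rho^2\ge\rho_0^2/2$. Let $\ell(s)=\ell_0(1-\phi(10s))$, where $\ell_0>0$ is chosen so that $16|\ell'|\le0.01$. For $(s,z)\in[0,1]\times Z$ and a smooth $1$-periodic $P$, set

$$H(s,z)=s\,\omega(z)-s+\phi(z_0)(4s-5s^2)+\ell(s)\|z\|^2,$$

$$Q(s,z,\mathbf w)=\bar\phi(2\rho^2/\rho_0^2)\big[(1-\bar\phi(s))P_{t(z)}(\mathbf w)+\bar\phi(s)P_{-t(z)}(\mathbf w)\big],$$

and $\Gamma[P]=A_2H+Q$. If $z_{i_N}<1/2$ and $\rho(z)<\rho_0$, then $t(z)<N$. So $\Gamma[P]$ is smooth where $z_{i_N}<1/2$.

**Lemma 3 (Unrolling).** *Let $A_2\ge C(1+\|P\|_{C^1})$ and $\iota\le1$. Suppose $(s,z,\mathbf w)$ is $\iota$-stationary for $\Gamma[P]$ and $z_{i_N}<1/2$. Then for some $t$, the point $\mathbf w$ is $\iota$-stationary for $P_t$ and $\partial_tP_t(\mathbf w)\ge-C\iota$.*

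*Proof.* Fix a small absolute $s_1\le1/20$, and then a much smaller $c_0\le0.01$. By the choice of $A_2$, the point $(s,z)$ is $c_0$-stationary for $H$. We use

$$\partial_sH=\omega-1+\phi(z_0)(4-10s)+\ell'(s)\|z\|^2.$$

*First, $s>s_1$.* Otherwise $\nabla_zH=2\ell(s)z+O(s_1)$ with $\ell(s)\ge\ell(1/20)>0$. The direction $-z$ then gives $\|z\|\le C(s_1+c_0)$. Since $\gamma(0)=0$, both $\omega$ and $\phi(z_0)$ are small. Hence $\partial_sH\le-1/2$, a contradiction.

*Second, $z$ is close to the curve.* Since $s$ can be decreased, $\partial_sH\le0.01$. This gives $\omega<8$, so $\rho<\rho_0/2$. If $\ell(s)>0$, it also gives $3\phi(z_0)\le1.02$, so $z_0<1$. Thus one of the following holds:

- $z_0\ge1$ and $\ell(s)=\phi'(z_0)=0$;
- $z_0<1$ and $\gamma(t(z))=(z_0,0,0)$.

In both cases the derivative of $H$ along $\gamma(t(z))-z$ is at most $-64s\rho^2/\rho_0^2$. Therefore $\rho\le c_0\rho_0^2/(64s_1)$, and so $\omega\le0.01$.

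*Third, $H$ does not resist motion along the curve in one direction.* If $s<1$, then $\partial_sH\ge-0.01$, which forces $s<0.4$ and $z_0>0$. The derivative of $H$ along $\gamma'(t(z))$ is zero if $z_0\ge1$. Otherwise it is

$$4\big[\phi'(z_0)(4s-5s^2)+2\ell(s)z_0\big],$$

which is nonpositive for $s=1$ and nonnegative for $s<0.4$. Take the sign $+$ if $s=1$ and $-$ otherwise. The direction $\pm\gamma'(t(z))$ is feasible, and $H$ has nonpositive derivative along it.

For this $s$ and all nearby $z$, we have $Q=P_{\pm t(z)}(\mathbf w)$. Its derivative along $\pm\gamma'$ is $(\partial_tP)_{\pm t(z)}\langle\nabla t,\gamma'\rangle$. Both claims follow with $t=\pm t(z)$. ∎

We now split $\Gamma[P]$ along the edges. Let $\Gamma^{\rm out}$ be $A_2H$ with $\omega$ replaced by $9$. Then $\Gamma[P]-\Gamma^{\rm out}$ is supported in $\{\rho^2\le\rho_0^2/2\}$. Multiply this difference by each of the weights

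$$1-\phi(8(t-1)),\qquad\phi(8(t-k))-\phi(8(t-k-1))\quad(1\le k<N),$$

evaluated at $t=t(z)$. The first product, $h_0$, does not depend on the route. The product with index $k$ involves only the arc $\gamma([k,k+\frac98])$. Since $P$ is periodic, it depends on the route only through the edge $e=(i_k,i_{k+1})$, and we call it $h_e$. For a subset $B$ of the edges of any route, define

$$\Gamma_B[P]=\Gamma^{\rm out}+h_0+2\sum_{e\in B}h_e.$$

This function is smooth on the whole domain and affine in $P$. The supports have bounded overlap, so

$$\|\Gamma_B[P]\|_{C^k}\le C(A_2+\|P\|_{C^k}),\qquad k\le2.\tag{6}$$

Let $B$ contain each edge of the route independently with probability $1/2$. The weights sum to one for $t\le N$, so $\mathbb E\,\Gamma_B[P]=\Gamma[P]$ on $\{z_{i_N}<1/2\}$.

**Lemma 4 (The End Is Hidden).** *Let $N=\lceil C2^n\rceil$, let the route be uniformly random, and draw $B_1,\dots,B_n$ independently given the route. Any $\hat z\in Z$ computed from these sets and independent randomness satisfies $\mathbb P(\hat z_{i_N}\ge1/4)\le0.1$.*

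*Proof.* The number $U$ of unseen edges is $\mathrm{Binomial}(N-1,2^{-n})$. The seen edges split $\{1,\dots,N\}$ into $U+1$ directed paths, one of which starts at $1$. All routes containing these edges have the same likelihood. So if $U\ge1$, the conditional law of $i_N$ is uniform on the last vertices of the other $U$ paths. At most $256$ coordinates of $\hat z$ reach $1/4$. The probability is therefore at most $\mathbb E\min\{1,256/U\}$, which is below $0.1$ for large $C$. ∎

### B.3 Fingerprinting

Set $m=\lceil100\beta^{-1}\epsilon^{-4}\rceil$. Draw $b_1,\dots,b_D$ independently from $\mathrm{Beta}(\frac{m-1}2,\frac{m-1}2)$. Given these, let $\zeta\in\{\pm\sqrt{m/D}\}^D$ have independent coordinates, the $k$-th being positive with probability $b_k$. Write $\theta$ for its mean, and let $\zeta_1,\dots,\zeta_n$ be conditionally independent copies.

**Lemma 5 (Estimates Reveal Samples).** *Let $\hat v_1,\dots,\hat v_q$, of norm at most $2$, be computed from $\zeta_1,\dots,\zeta_n$ and independent randomness. With probability at least $0.9$, both of the following hold.*

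1. *$0.9\le\|\theta\|\le1.1$.*
2. *If $\|v\|\le2$, $\min_l\|v-\hat v_l\|\le\eta$ and $\langle v,\theta\rangle\ge\beta/2$, then $\langle v,\zeta_i-\theta\rangle>2/n$ for at least $\beta^2m/320$ indices $i$.*

*Proof.* We use three second-moment estimates.

- We have $\mathbb E\|\theta\|^2=1$ and $\mathrm{Var}\|\theta\|^2\le m^2/D$.
- The Gram matrix of the vectors $\zeta_i-\theta$ has diagonal entries at most $4m$. Its off-diagonal part has expected squared Frobenius norm at most $n^2m^2/D$.
- Given the data, $\theta$ has independent coordinates and mean $\hat\theta=\sum_i\zeta_i/(n+m-1)$. Hence $\mathbb E\langle\hat v_l,\hat\theta-\theta\rangle^2\le4m/D$.

By Markov's inequality and (2), with probability at least $0.9$, claim 1 holds, the Gram matrix has norm at most $5m$, and $|\langle\hat v_l,\hat\theta-\theta\rangle|\le\eta$ for all $l$.

Take $v$ as in claim 2 and put $a_i=\langle v,\zeta_i-\theta\rangle$. Then $\sum_ia_i^2\le20m$ and $|\langle v,\hat\theta-\theta\rangle|\le(1+2\sqrt m)\eta$. By (2),

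$$\sum_ia_i=(m-1)\langle v,\theta\rangle+(n+m-1)\langle v,\hat\theta-\theta\rangle\ge\frac{\beta m}2-2.$$

The terms exceeding $2/n$ therefore sum to at least $\beta m/2-4\ge\beta m/4$. By Cauchy–Schwarz there are at least $(\beta m/4)^2/(20m)$ of them. ∎

### B.4 A concave test for revealed samples

Fix a smooth $\psi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\psi(\cdot-k)^2=1$. For $\|v\|\le2$ and $|\tau|\le2\sqrt m$, define a unit vector $W(v,\tau)$ by

$$W_k(v,\tau)=\psi(4n\tau-k_0)\prod_{j=1}^D\psi\big(4n\sqrt{mD}\,v^{(j)}-k_j\big),\qquad k=(k_0,k')\in\mathbb Z\times\mathbb Z^D.$$

Here $v^{(j)}$ is the $j$-th coordinate of $v$, and $k'=(k_1,\dots,k_D)$. We keep only the finitely many indices $k$ that can occur. Using $u=q^{-1}\sum_l\chi_lv_l$, evaluated at $w_\star$, set

$$V_\zeta(w_\star)=q^{-1/2}\big(\chi_l\,W(v_l,\langle v_l,\zeta\rangle)\big)_{l\le q}.$$

Define $V_\theta$ in the same way. Then $\|V_\zeta\|=\|V_\theta\|\le1$.

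The map $v\mapsto W(v,\langle v,\zeta\rangle)$ is a tensor product of $D+1$ unit vectors, so its first two derivatives are at most $CD^3n^2m\le D^4$. By (4), its composition with $v_l$ has first two derivatives at most $\eta$ on the support of $\chi_l$. The same holds with $\theta$ in place of $\zeta$. In particular $\|V_\zeta\|_{C^2}=O_*(1)$.

Let $M_\zeta$ be the diagonal matrix whose entry at $(l,k)$ is $\mathbf 1\{\langle k',\zeta\rangle/\sqrt{mD}-k_0>4\}$. Suppose $(l,k)$ is in the support of $V_\theta$. Since $\|\zeta\|_1=\sqrt{mD}$, the tested quantity is within $2$ of $4n\langle v_l,\zeta-\theta\rangle$. So

$$(M_\zeta)_{(l,k)}=\begin{cases}1&\text{if }\langle v_l,\zeta-\theta\rangle>2/n,\\0&\text{if }\langle v_l,\zeta-\theta\rangle\le1/(2n).\end{cases}\tag{7}$$

Put $\sigma=12800\,n/(\beta^3m)=O_*(a^{-2})$. For $\|o\|\le2$ and $\|y_2\|\le3$, define

$$R(w_\star,o,y_2;\zeta)=\langle y_2,V_\zeta+o\rangle-\tfrac12\langle y_2,(I+\sigma M_\zeta)y_2\rangle+\tfrac12\|o\|^2-\tfrac14\|V_\zeta\|^2.$$

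For fixed $\theta$, let $\mathcal R$ and $\mathcal R_S$ be the maxima over $y_2$ of its population and empirical averages. Let $M_S=\frac1n\sum_iM_{\zeta_i}$.

**Lemma 6 (The Test).** *Let $\iota\le1/2$.*

1. *If $o$ is $\iota$-stationary for $\mathcal R(w_\star,\cdot)$, then $\|o+V_\theta/2\|\le2\iota+\eta$ and $\|\nabla_{w_\star}\mathcal R\|=O_*(\iota+\eta)$.*
2. *If $o$ is $\iota$-stationary for $\mathcal R_S(w_\star,\cdot)$, and the diagonal of $\sigma M_S$ is at least $b$ on an index set $\mathcal K$, then $\|o_{\mathcal K}\|\le1/b+2\iota$.*
3. *$\mathcal R(0,0)=0$, and $\mathcal R\ge-\eta$ everywhere.*

*Proof.* Let $V,M$ be the population or empirical averages of $V_\zeta,M_\zeta$. The maximizer is $y_2=(I+\sigma M)^{-1}(V+o)$, and the gradient in $o$ is $g=y_2+o$. Since $\langle g,o\rangle\ge\|o\|^2-\|o\|$, stationarity gives $\|o\|\le1+\iota<2$. Hence

$$\|g\|\le\iota,\qquad y_2=(2I+\sigma M)^{-1}(V+g),\qquad o=g-y_2.$$

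This proves claim 2.

In the population case, $\langle v_l,\zeta\rangle$ has variance at most $4m/D$ wherever $\chi_l>0$, and $W$ is $Cn$-Lipschitz in $\tau$. By (2), $\|V-V_\theta\|\le\eta$ and $\|\nabla V-\nabla V_\theta\|=O_*(\eta)$. By (7) and Chebyshev's inequality, the entries of $\sigma M$ on the support of $V_\theta$ are at most $16\sigma n^2m/D\le\eta$. So $\|y_2-V_\theta/2\|\le\iota+\eta$. Claim 1 follows, because

$$\nabla_{w_\star}\mathcal R=(\nabla V)^\top y_2-\tfrac12(\nabla V_\theta)^\top V_\theta.$$

For claim 3, note that $V_\zeta(0)=0$. The lower bound follows by inserting $y_2=V_\theta/2$ and minimizing over $o$. ∎

### B.5 The instance

Add a variable $p\in\mathbb R^D$ with $\|p\|\le2/q$. Fix a bounded, smooth, $1$-Lipschitz function $\mathrm{clip}$ that has bounded second derivative and is the identity on $[-3,3]$. Let $P^{p,\zeta}$ be the function of B.1 built from the costs

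$$c_j=\tfrac12-\langle u_j,qp\rangle\quad(j<K),\qquad c_j=\tfrac12-\frac1{q_j}\sum_l\chi_l\,\mathrm{clip}\langle v_l,\zeta\rangle\quad(j\ge K).$$

By (4), these costs have $C^2$ norm $O_*(1)$ in the registers. Since $r_j=1/q$ for $j<K$, the bounds (5) also hold with $p$ counted as a variable. Choose $A_2=O_*(1)$ as Lemma 3 requires.

Write $\bar P^p=\mathbb E_\zeta P^{p,\zeta}$, and suppose $\|\theta\|\le1.1$. For $j\ge K$, on the support of $\chi_l$, the functions $\mathbb E\,\mathrm{clip}\langle v_l,\zeta\rangle$ and $\langle v_l,\theta\rangle$ differ by at most $2\sqrt{m/D}\le\eta$. Both have gradient at most $\eta$ there. Hence, as functions of $(t,\mathbf w)$,

$$\|\bar P^p-P^\theta\|_{C^1}=O_*(\eta+\|qp-\theta\|).\tag{8}$$

Let $x=(s,z,\mathbf w,p,o)$ range over the product $\tilde{\mathcal X}$ of the domains above. Let $\tilde{\mathcal Y}=\{\|y_1\|\le4\}\times\{\|y_2\|\le3\}$. A sample is $\xi=(B,\zeta)$, with independent components, so a route and a vector $\theta$ specify $\mathcal D$. With $A_3=O_*(1)$ chosen in B.6, define

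$$\tilde f(x,y;\xi)=\frac1q\Gamma_B[P^{p,\zeta}](s,z,\mathbf w)+\frac{A_3}{q^2}\Big(\langle y_1,\zeta-qp\rangle-\tfrac12\|y_1\|^2\Big)+R(w_\star,o,y_2;\zeta).$$

This function is strongly concave in $y$. Its population and empirical primal functions $\Psi,\Psi_S$ are therefore continuously differentiable.

The terms $A_3q^{-2}\langle y_1,\zeta\rangle$ and $-\frac\sigma2\langle y_2,M_\zeta y_2\rangle$ do not involve $x$, and have $C^2$ norm $O_*(a^{-2})$. By (5) and (6), the rest of $\tilde f$ has $C^2$ norm $O_*(1)$. The radius of $\tilde{\mathcal X}$ is also $O_*(1)$. So Assumption 1 holds for

$$f(x,y;\xi)=a^2\Lambda_0^{-3}\tilde f(\Lambda_0x/a,\,5y;\,\xi),\qquad\mathcal X=(a/\Lambda_0)\tilde{\mathcal X},\qquad\mathcal Y=\tilde{\mathcal Y}/5,$$

with a large enough $\Lambda_0=O_*(1)$.

By (6) and Lemma 6(3), $\Psi(0)-\min\Psi=O_*(1/q)$ for every route and every $\theta$. Since $a^2/q\le\epsilon a$, enlarging $\Lambda_0$ puts all these instances in $\mathcal P_{\epsilon a}$, with $x_0=0$.

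### B.6 Completing the proof

Draw the route and $\theta$ independently, as in Lemmas 4 and 5. Run the algorithm, and rescale its output to a point $\hat x\in\tilde{\mathcal X}$. Put $\hat v_l=v_l(\hat w_\star)$ if $\chi_l(\hat w_\star)>0$, and $\hat v_l=0$ otherwise. With probability at least $0.8$, we have $\hat z_{i_N}<1/4$ and both conclusions of Lemma 5 hold. We work on this event.

Let $\iota$ be small with $1/\iota=O_*(1)$, and put $\Lambda=2\Lambda_0^2/\iota$. By (2), $q\eta\le\iota$. Suppose for contradiction that $\mathrm{Pop}<\epsilon/\Lambda$ and $\mathrm{Opt}<a/\Lambda$.

The population proximal point is at distance $\mathrm{Pop}/2$ from the output and is $\mathrm{Pop}$-stationary for $\Phi$. The same holds for $\Phi_S$ and $\mathrm{Opt}$. Rescaling gives points $x',x''$ within distance $\iota$ of $\hat x$ such that

$$x'\text{ is }(\iota/q)\text{-stationary for }\Psi,\qquad x''\text{ is }\iota\text{-stationary for }\Psi_S.$$

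**The point $x'$ stores estimates of $\theta$.** We have $z'_{i_N}<1/2$. By Lemma 6(1), $q\|\nabla_{w_\star}\mathcal R\|=O_*(\iota)$ at $x'$. So $(s',z',\mathbf w',p')$ is $O_*(\iota)$-stationary for

$$\Gamma[\bar P^p](s,z,\mathbf w)+\frac{A_3}{2q}\|qp-\theta\|^2.$$

Moving $p'$ toward $\theta/q$ shows that $\|qp'-\theta\|\le O_*(1)/A_3$, where the hidden factor does not depend on $A_3$. Choose $A_3$ so that (8) is at most $\min\{\beta/2,1/8\}$ at $p'$. For small $\iota$, Lemma 3 and then Lemma 2 give

$$\frac1q\sum_l\chi_l(w'_\star)\langle v_l(w'_\star),\theta\rangle\ge\beta.$$

Call $l$ *good* if its summand is at least $\beta/2$. Since $\langle v_l,\theta\rangle\le2.2$, each good $l$ has $\chi_l\ge\beta/5$, and also $q^{-1}\sum_{l\text{ good}}\chi_l\ge\beta/5$. Let $\mathcal K$ be the support of the good blocks of $V_\theta(w'_\star)$. Cauchy–Schwarz gives $\|(V_\theta)_{\mathcal K}\|\ge\beta/5$. By Lemma 6(1),

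$$\|o'_{\mathcal K}\|\ge\beta/10-3\iota.\tag{9}$$

**The empirical problem detects these estimates.** Let $l$ be good. Since $\chi_l$ is $O_*(1)$-Lipschitz and $\iota$ is small, $\chi_l$ is positive on the segment from $w'_\star$ to $\hat w_\star$. By (4), $\|v_l(w'_\star)-\hat v_l\|\le\eta$. Lemma 5 and (7) now show that the diagonal of $M_S$ is at least $\beta^2m/(320n)$ on $\mathcal K$. So the diagonal of $\sigma M_S$ is at least $40/\beta$ there, and Lemma 6(2) gives

$$\|o''_{\mathcal K}\|\le\beta/40+2\iota.\tag{10}$$

For $\iota\le\beta/100$, inequalities (9) and (10) contradict $\|o'-o''\|\le2\iota$.

Thus the event in Theorem 1 has probability at least $0.8$, averaged over the route and $\theta$. Some fixed route and $\theta$ achieve at least this probability. Finally, $\Lambda=O_*(1)\le C\log^C(3/\epsilon)$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 3

Notation from Appendix B is not used here. Restricting to affine hulls, we may assume that $\mathcal X$ and $\mathcal Y$ have nonempty interior. Fix $\nu\in[0,1]$ and a center $x$. For $p=(z,y)$, put $g_\xi(p)=\nabla_yf(p;\xi)$ and

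$$G_\xi(p)=\big(\nabla_xf(p;\xi)+2(z-x),\ \nu y-g_\xi(p)\big),\qquad\|p\|_\nu^2=\|z\|^2+\nu\|y\|^2.$$

Define $d_\xi(p,p')^2=\|p-p'\|_\nu^2+\|g_\xi(p)-g_\xi(p')\|^2$ and $d^2=\mathbb E_\xi d_\xi^2$. We claim that

$$\langle G_\xi(p)-G_\xi(p'),p-p'\rangle\ge\max\big\{\|p-p'\|_\nu^2,\ \tfrac13d_\xi(p,p')^2\big\}.\tag{11}$$

For $f\in C^2$, let $\bar H$ be its average Hessian on the segment from $p'$ to $p$. The mixed blocks cancel in the inner product. Since $\bar H_{xx}\succeq-I$ and $0\preceq-\bar H_{yy}\preceq I$, the inner product is at least $\|p-p'\|_\nu^2+\|\bar H_{yy}(y-y')\|^2$. Also

$$\|g_\xi(p)-g_\xi(p')\|^2\le2\|z-z'\|^2+2\|\bar H_{yy}(y-y')\|^2.$$

This proves (11). The general case follows by mollification in the interior and continuity.

Say that $p$ *solves* an operator $G$ if $\langle G(p),p'-p\rangle\ge0$ for all feasible $p'$. If $p$ solves $\hat G$ and $P$ solves $G$, then

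$$\langle\hat G(p)-\hat G(P),p-P\rangle\le\langle G(P)-\hat G(P),p-P\rangle.\tag{12}$$

Let $P(x)=(z(x),y(x))$ be the minimum-norm solution of $\mathbb E G_\xi$. It is a saddle point of $F(z,y)+\|z-x\|^2-\frac\nu2\|y\|^2$.

**Proof of Theorem 2.** Take $\nu=0$ and $x=\hat x$. The first components of the population and empirical saddle points are the two proximal points. The domain has diameter less than $3$, so (11) and (12) give

$$\mathrm{Gen}^2\le12\,\|\nabla F_S(P(\hat x))-\nabla F(P(\hat x))\|.$$

Given the chosen indices, $P(\hat x)$ is independent of the unread samples. So the norm on the right has expectation at most $2T/n+n^{-1/2}$. Jensen's inequality finishes the proof. ∎

From now on $\nu>0$. One *step* takes a center $x$, an anchor $\bar p$, an estimate $\hat g$ of $\nabla_yF(\bar p)$, and $b$ fresh samples. It returns the solution $p$ of

$$\hat G(\cdot)=\frac1b\sum_{i=1}^b\big[G_{\xi_i}(\cdot)+(0,\ g_{\xi_i}(\bar p)-\hat g)\big].$$

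**Lemma 7 (One Step).** *If $b\nu\ge10$, then $\mathbb E\,d(p,P(x))^2\le C\mathcal E$, where*

$$\mathcal E=\frac1b+\frac{\|\hat g-\nabla_yF(\bar p)\|^2}\nu+\frac{d(\bar p,P(x))^2}{b\nu}.$$

*Proof.* Write $P=P(x)$ and $(e_x,e_y)=\hat G(P)-\mathbb EG_\xi(P)$. Then $\mathbb E[\|e_x\|^2+\|e_y\|^2/\nu]\le\mathcal E$. By (11), (12), Cauchy–Schwarz and symmetry among the samples, $\mathbb E\,d_{\xi_1}(p,P)^2\le9\mathcal E$.

Let $p'$ be the output when $\xi_1$ is replaced by a fresh sample $\xi'$. Comparing the two operators at $p$ in (12) gives

$$\nu\|p-p'\|^2\le\frac4{b^2}+\frac2{b^2\nu}\big(d_{\xi_1}(p,\bar p)^2+d_{\xi'}(p,\bar p)^2\big).$$

Let $V=\mathbb E\,d_{\xi'}(p,P)^2=\mathbb E\,d(p,P)^2$. The triangle inequality through $P$ yields $\mathbb E\|p-p'\|^2\le C\mathcal E+4V/(b\nu)^2$. Since $d_{\xi'}(p,p')^2\le3\|p-p'\|^2$,

$$V\le2\,\mathbb E\,d_{\xi'}(p',P)^2+6\,\mathbb E\|p-p'\|^2\le C\mathcal E+0.24\,V.\qquad∎$$

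**Proof of Proposition 3.** For a large absolute constant $C_1$, set

$$b_0=\lceil10\nu^{-2}\rceil,\qquad\tau=\lceil\nu^{-1/2}\rceil,\qquad b=\lceil C_1\tau/\nu\rceil,\qquad N=\lceil\Delta/\nu\rceil.$$

All batches below are fresh. Obtain $p_0$ by one step with center $x_0$, any anchor, an estimate averaged over $b_0$ samples, and batch size $b_0$. Put $x_1=x_0$. For $k=1,\dots,N$:

1. If $\tau$ divides $k-1$, let $\hat g_{k-1}$ average $g_\xi(p_{k-1})$ over $b_0$ samples. Otherwise add to $\hat g_{k-2}$ the average of $g_\xi(p_{k-1})-g_\xi(p_{k-2})$ over $b$ samples.
2. Obtain $p_k=(z_k,y_k)$ by one step with inputs $x_k,p_{k-1},\hat g_{k-1}$ and batch size $b$. Set $x_{k+1}=z_k$.

Return $x_k$ for a uniformly random $k\in\{1,\dots,N\}$. The algorithm reads $\mathcal O(\nu^{-2}+\Delta\nu^{-5/2})$ samples.

Put $a_k=\mathbb E\,d(p_k,P(x_k))^2$. Put $r_0=0$ and $r_k=\mathbb E\|x_k-z(x_k)\|^2$ for $k\ge1$. Lemma 7 gives $a_0\le C\nu$. By (11) and (12), $d(P(x),P(x'))\le6\|x-x'\|$. Since $\mathbb E\|x_k-x_{k-1}\|^2\le2a_{k-1}+2r_{k-1}$,

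$$\mathbb E\,d(p_{k-1},P(x_k))^2+\mathbb E\,d(p_k,p_{k-1})^2\le C(a_k+a_{k-1}+r_{k-1}).$$

Between restarts, the estimation errors form a martingale. Therefore

$$\sum_{k=0}^{N-1}\mathbb E\|\hat g_k-\nabla_yF(p_k)\|^2\le\frac N{b_0}+\frac\tau b\sum_{k=1}^{N-1}\mathbb E\,d(p_k,p_{k-1})^2.$$

Summing Lemma 7 over $k=1,\dots,N$ gives $\sum a_k\le CN\nu+\frac C{C_1}\sum(a_k+r_k)$. For large $C_1$ this implies

$$\sum a_k\le CN\nu+\tfrac12\sum r_k.\tag{13}$$

Let $\Phi_\nu=\max_y\{F(\cdot,y)-\frac\nu2\|y\|^2\}$ and $M(x)=\min_z\{\Phi_\nu(z)+\|z-x\|^2\}$. Using $z(x_k)$ as a candidate in $M(x_{k+1})$ gives

$$M(x_{k+1})\le M(x_k)-\|z(x_k)-x_k\|^2+\|z(x_k)-z_k\|^2.$$

Hence $\sum r_k\le\Delta+\nu+\sum a_k$. Together with (13), this gives $\frac1N\sum r_k\le C\nu$.

Finally, comparing the operators with and without $\nu$ in (12) gives $\|z(x)-\mathrm{prox}(x)\|^2\le2\nu$. This is the regularization estimate of Zhang et al. (2024), up to a constant. So $\mathbb E\,\mathrm{Pop}^2\le C\nu$, and we take $\nu=c\epsilon^2$. ∎

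## Appendix D. Proof of Corollary 2 and Table 1

**Part 1.** Suppose $\mathbb E\,\mathrm{Pop}\le\epsilon_n$ on the class, where $n^{-\alpha}\le\epsilon_n=\tilde{\mathcal O}(n^{-\alpha})$. With $C$ from Theorem 1, put

$$\Lambda_n=C\log^C(3n),\qquad\epsilon=4\Lambda_n\epsilon_n,\qquad a=\epsilon^{-2}n^{-1/2}.$$

For large $n$ we have $\epsilon\le a\le1$, $\epsilon a\le n^{-1/4}$ and $\Lambda\le\Lambda_n$. On the instance from Theorem 1, Markov's inequality gives $\mathbb P(\mathrm{Pop}\ge\epsilon/\Lambda_n)\le1/4$. Hence

$$\mathbb E\,\mathrm{Opt}\ge\frac a{4\Lambda_n},\qquad\mathbb E\,\mathrm{Gen}\ge\frac a{4\Lambda_n}-\epsilon_n.$$

The last term is of lower order because $\alpha>1/6$.

**Part 2.** Apply Proposition 3 with $\epsilon=Cn^{-\alpha}$. Since $\Delta\le\epsilon$, the algorithm reads at most $n^{4\alpha}$ samples for large $C$. Then use Theorem 2 and $\mathrm{Opt}\le\mathrm{Pop}+\mathrm{Gen}$.

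**Remaining entries of Table 1.** On $\mathcal P_2$, Proposition 3 gives $\mathbb E\,\mathrm{Pop}=\mathcal O(n^{-1/5})$. Part 1 with $\alpha=1/5$ gives the entry $\tilde\Omega(n^{-1/10})$. Taking $\epsilon=Cn^{-1/7}$ in Proposition 3 and applying Theorem 2 gives $\mathbb E[\mathrm{Opt}+\mathrm{Gen}]=\mathcal O(n^{-1/7})$.

For the lower bound $\Omega(n^{-1/4})$ on Pop, let $\epsilon=cn^{-1/4}$ and $f(x,y;\xi)=\frac14y(\epsilon x-\xi)$ on $[-1,1]^2$, where $\xi\in\{\pm1\}$ has mean $\pm\epsilon^2$. Then $\Phi(x)=\frac\epsilon4|x\mp\epsilon|$, whose initial gap at $x_0=0$ is $\epsilon^2/4$. An output that does not have the sign of the mean has $\mathrm{Pop}=\epsilon/4$. For small $c$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. So under one of them, such an output occurs with probability at least $1/4$. ∎
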